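# A short proof of the consistency of higher-order nonlinear shrinkage estimators of the precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodnar and Parolya estimate a large precision matrix by a polynomial in the Moore–Penrose inverse or the ridge-type inverse of the sample covariance matrix. Their main result states that, for a fixed degree, the optimal coefficients and the optimal loss have deterministic equivalents which can be estimated consistently, in the almost sure sense. We give a short proof under the original assumptions: i.i.d. standardized entries with bounded $4+\varepsilon$ moments, population eigenvalues bounded away from zero and infinity, and $p/n\to c\in(1,\infty)$. The proof treats both inverses together, uses real variables only, and quotes no limit theorem of random matrix theory. It also shows that the Hankel matrices involved have bounded inverses for large $n$, and that the convergence is uniform in the ridge parameter on compact subsets of $(0,\infty)$.

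*2020 Mathematics Subject Classification.* Primary 60B20; Secondary 62H12, 15A09.

*Key words and phrases.* Precision matrix, nonlinear shrinkage, Moore–Penrose inverse, ridge-type inverse, deterministic equivalent.

## 1. Introduction

Portfolio weights, linear predictors and minimum variance filters all depend on the precision matrix. Shrinkage is a standard way to estimate this matrix when the dimension $p$ is comparable to the sample size $n$ (see [5], [11], [18]). For $p>n$, Bodnar and Parolya [7] proposed to use a polynomial of fixed degree in a generalized inverse of the sample covariance matrix.

Their main result consists of Theorems 2.3–2.5 of [7] for the Moore–Penrose inverse and Theorems 2.6–2.8 for the ridge-type inverse. Under Assumptions (A1) and (A2) below and for $p/n\to c\in(1,\infty)$, it gives almost sure deterministic equivalents of the weighted trace moments, the optimal coefficients and the optimal loss, together with strongly consistent estimators.

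The proof in [7] is a reduction to [6], from which it quotes the asymptotics of the trace moments and the consistency of the auxiliary estimators. The sequel [4] takes these results over. Such asymptotics belong to the theory developed in [12] and [14] and extended to weighted traces in [10] and [13]. The recent paper [17] finds a flaw in a lemma of [13] and gives an independent treatment, based on separate estimates of the fluctuation and the bias of the complex Stieltjes transform. Its almost sure results assume eight moments and exclude the origin, which is the point needed for the Moore–Penrose inverse.

A proof assembled from this literature needs two more ingredients. One is a lower bound on the smallest nonzero sample eigenvalue, as in [2] or [8]. The other is a bound, uniform in $n$, on the inverse of a Hankel matrix. This bound is not supplied in [7]. For the analogous matrix in covariance estimation, [4] derives it from the existence of a limiting spectral density [15].

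We prove all six theorems without any of these results. The argument has four steps.

1. At a positive ridge parameter, one leave-one-out identity gives the weighted traces. Its unweighted case identifies the unknown scalar by positivity.
2. The same estimate provides a starting point from which a crude barrier argument separates the nonzero eigenvalues from zero.
3. This gap bounds all derivatives in the ridge parameter. Convergence therefore extends to all powers of both inverses at once.
4. A degenerate Hankel matrix would force a pole which the limiting equation does not allow.

Most of the devices have earlier sources. The leave-one-out method is classical ([12], [14]; see [20] for a short version), and the decomposition behind (2.9) also appears in [17, (2.10)]. The use of Faà di Bruno's formula comes from [6]. Passing to zero regularization by equicontinuity is familiar from [9]. The barrier method is due to [3] and [16], and the one-step inequality (2.10) is a slightly weaker form of one in [19, (3.4)], with the same proof. Our contribution is the short route through these devices. In particular, starting the barrier midway makes the regularity corrections of [8] and [19] unnecessary. We treat the weights that occur in [7], and not the more general weight matrices of [6] and [17].

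Section 2 contains the statements and proofs. Theorems 2.3, 2.4 and 2.5 below are the theorems with the same numbers in [7] when $t=0$, and Theorems 2.6, 2.7 and 2.8 of [7] when $t>0$. Section 3 records two practical consequences, and Section 4 is a summary.

## 2. Consistency of the higher-order nonlinear shrinkage estimator

The $p\times n$ observation matrix satisfies $Y_n\stackrel{d}{=}\mu\mathbf 1_n^\top+\Sigma^{1/2}X_n$, where $X_n=(x_1,\dots,x_n)$ has i.i.d. entries with mean zero and variance one. Throughout, $c_n=p/n\to c\in(1,\infty)$, $n$ is large enough that $c_n>1$, and the following conditions hold.

**(A1)** $\Sigma$ is nonrandom and its eigenvalues lie in a fixed interval $[a,b]\subset(0,\infty)$.

**(A2)** For some $\varepsilon>0$, the absolute moments of order $4+\varepsilon$ of the entries of $X_n$ are bounded.

We may take $X_n=\Sigma^{-1/2}(Y_n-\mu\mathbf 1_n^\top)$. Nothing is assumed about the joint law of these matrices for different $n$. The sample covariance matrix is
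$$S_n=\tfrac1n\Sigma^{1/2}X_nJX_n^\top\Sigma^{1/2},\qquad J=I_n-\tfrac1n\mathbf 1_n\mathbf 1_n^\top .$$
Let $S_n^\#(0)=S_n^+$ be its Moore–Penrose inverse, and let $S_n^\#(t)=(S_n+tI)^{-1}$ for $t>0$. We fix a degree $m$ and a set $\mathcal T=\{0\}\cup[t_0,t_1]$, where $0<t_0\le t_1<\infty$ are arbitrary.

The precision matrix is estimated by $P_\alpha(S_n^\#(t))$, where $P_\alpha(x)=\sum_{j=0}^m\alpha_jx^j$. Put
$$s^*_{j,l}(t)=\tfrac1p\operatorname{tr}\big[(S_n^\#(t))^j\Sigma^l\big],\qquad \mathbf m^*=(s^*_{j,1})_{j=0}^m,\qquad M^*=(s^*_{i+j,2})_{i,j=0}^m, \tag{2.1}$$
with zeroth powers equal to $I$. The loss is
$$\tfrac1p\big\|P_\alpha(S_n^\#(t))\Sigma-I\big\|_F^2=\alpha^\top M^*\alpha-2\alpha^\top\mathbf m^*+1. \tag{2.2}$$
When $M^*$ is positive definite, its minimizer and its minimum are
$$\alpha^*=(M^*)^{-1}\mathbf m^*,\qquad L^*=1-\mathbf m^{*\top}(M^*)^{-1}\mathbf m^*. \tag{2.3}$$
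Below we define deterministic numbers $s_{j,l}$ and estimators $\hat s_{j,l}$. Using them in place of $s^*_{j,l}$ in (2.1) and (2.3) defines $\mathbf m,M,\alpha,L$ and $\hat{\mathbf m},\hat M,\hat\alpha,\hat L$, respectively.

We quote two textbook inequalities. The first is Azuma's: a sum of $N$ martingale differences, each bounded by $C$ in absolute value, is below $-x<0$ with probability at most $\exp(-x^2/(2NC^2))$.

The second is the moment bound for quadratic forms [1, Lemma B.26]. Let $\kappa=2+\varepsilon/2$. If $x$ has independent standardized entries satisfying (A2) and $A$ is a nonrandom square matrix, then
$$\|x^\top Ax-\operatorname{tr}A\|_{L^\kappa}\le C\|A\|_F, \tag{2.4}$$
where $C$ depends only on $\varepsilon$ and the moment bound.

We write $U_n\approx V_n$ if $\|U_n-V_n\|_{L^\kappa}=O(n^{-1/2})$. Since $\kappa>2$, this implies $U_n-V_n\to0$ almost surely, by Markov's inequality and the Borel–Cantelli lemma. By Minkowski's inequality, relations $\approx$ that hold uniformly in an index $i$ can be averaged over $i$ with uniformly bounded weights, even random ones. Finally, $\tau(A)=\frac1n\operatorname{tr}A$.

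### 2.1. Weighted traces of the ridge-type inverse

For $t\ge0$, let $v=v(t)$ be the positive solution of
$$\tau(I-T)=1-tv,\qquad T=(I+v\Sigma)^{-1}. \tag{2.5}$$
This is [7, (2.14) and (2.33)]. The solution exists and is unique, because $\tau(I-T)+tv$ increases strictly in $v$ from $0$ to a limit of at least $c_n>1$. From $\frac{av}{1+av}I\preceq I-T\preceq bvI$ we get
$$\frac1{c_nb+t}\le v(t)\le\frac1{a(c_n-1)}. \tag{2.6}$$
For $l=0,1,2$ define
$$F_l(t)=\tfrac1p\operatorname{tr}\big[t(S_n+tI)^{-1}\Sigma^l\big],\qquad \phi_l(u)=\tfrac1p\operatorname{tr}\big[(I+u\Sigma)^{-1}\Sigma^l\big],\qquad f_l(t)=\phi_l(v(t)).$$

**Theorem 2.1.** *Under (A1) and (A2), for each $t>0$ and $l=0,1,2$,*
$$F_l(t)\approx f_l(t)\qquad\text{and}\qquad \operatorname{tr}(X_n^\top\Sigma X_n+ntI)^{-1}\approx v(t).$$

*Proof of Theorem 2.1:* Let $z_i=n^{-1/2}\Sigma^{1/2}x_i$ for $1\le i\le n$, and put $z_0=n^{-1/2}\sum_{i=1}^nz_i$ and $\tilde S=\sum_{i=1}^nz_iz_i^\top$. Then $S_n=\tilde S-z_0z_0^\top$. Define
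$$R=t(\tilde S+tI)^{-1},\qquad R_i=t(\tilde S-z_iz_i^\top+tI)^{-1},\quad i=0,\dots,n.$$
We have $0\preceq R\preceq R_i\preceq I$, and $R_i-R$ has rank at most one. Hence, for every matrix $A$,
$$|\tau(A(R_i-R))|\le\|A\|/n. \tag{2.7}$$

Put $g_i=(t+z_i^\top R_iz_i)^{-1}\in(0,1/t]$ and $g=\frac1n\sum_{i=1}^ng_i$. The Sherman–Morrison formula gives $Rz_i=tg_iR_iz_i$. Therefore
$$I-R=t^{-1}R\tilde S=\sum_{i=1}^ng_iR_iz_iz_i^\top,\qquad\text{and so}\qquad \tau(I-R)=1-tg. \tag{2.8}$$
The matrices $\tilde S$ and $\frac1nX_n^\top\Sigma X_n$ have the same nonzero eigenvalues, so the last identity shows that $g=\operatorname{tr}(X_n^\top\Sigma X_n+ntI)^{-1}$.

Take $A=\Sigma^lT$, which is nonrandom and bounded in norm. For $i\ge1$, the matrix $R_i$ is independent of $x_i$. Thus (2.4), applied conditionally, and (2.7) give $z_i^\top AR_iz_i\approx\tau(\Sigma AR)$ uniformly in $i$. Averaging with the weights $g_i$ and using (2.8), we obtain $\tau(A(I-R))\approx g\,\tau(\Sigma AR)$. Since $\Sigma^l(T-R)=A(I-R)-v\Sigma AR$, it follows that
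$$\tau(\Sigma^l(T-R))\approx(g-v)\,\tau(\Sigma^{l+1}TR). \tag{2.9}$$

For $l=0$ the left side equals $t(v-g)$, by (2.5) and (2.8). Hence
$$(g-v)\big(t+\tau(\Sigma TR)\big)\approx0.$$
Both $\Sigma T$ and $R$ are positive semidefinite, so the second factor is at least $t$. Thus $g\approx v$. Now (2.9) gives $\tau(\Sigma^lR)\approx\tau(\Sigma^lT)$, and (2.7) allows us to replace $R$ by $R_0=t(S_n+tI)^{-1}$. □

### 2.2. Trace moments of the Moore–Penrose and ridge-type inverses

To reach $t=0$ we need a gap in the spectrum. If the matrices $X_n$ are corners of one infinite array, the gap also follows from [2]. The proof below does not need that structure.

**Theorem 2.2.** *Under (A1) and (A2) there is $\delta>0$ such that, almost surely for all large $n$, the matrix $S_n$ has exactly $n-1$ nonzero eigenvalues $\lambda_1,\dots,\lambda_{n-1}$, and all of them are at least $\delta$.*

*Proof of Theorem 2.2:* Let $r_1,\dots,r_p\in\mathbb R^n$ be the rows of $X_n$, and put $W_k=\sum_{i\le k}r_ir_i^\top$ and $K=4/(c-1)$. Define the barrier $\theta_k$ as the unique number below $\lambda_{\min}(W_k)$ with $\operatorname{tr}(W_k-\theta_kI)^{-1}=K$.

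We start at $k_0=\lfloor(p+n)/2\rfloor$. Apply Theorem 2.1 and (2.6) to the first $k_0$ rows, with identity covariance. Almost surely, for every rational $t>0$,
$$\limsup_n\operatorname{tr}(W_{k_0}+ntI)^{-1}\le\frac2{c-1}<K.$$
So $\theta_{k_0}>-nt$ for large $n$, and hence $\liminf_n\theta_{k_0}/n\ge0$.

For $k>k_0$ put
$$G=(W_{k-1}-\theta_{k-1}I)^{-1},\qquad \xi=\frac{r_k^\top G^2r_k}{\operatorname{tr}G^2},\qquad \zeta=r_k^\top Gr_k,\qquad \Delta=\theta_k-\theta_{k-1}\ge0.$$
Let $\beta_i$ be the eigenvalues of $(W_k-\theta_{k-1}I)^{-1}\preceq G$. They satisfy $0<\beta_i\le K$, $\Delta\beta_i<1$ and $\sum\beta_i^2\le\operatorname{tr}G^2$. The Sherman–Morrison formula and the definition of $\theta_k$ give
$$\frac{\xi\operatorname{tr}G^2}{1+\zeta}=K-\sum_i\beta_i=\sum_i\frac{\Delta\beta_i^2}{1-\Delta\beta_i}.$$
Multiplying by $1-K\Delta$, which is at most $1-\Delta\beta_i$, yields $(1-K\Delta)\xi\le\Delta(1+\zeta)$. That is,
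$$\Delta\ge Z_k:=\frac{\xi}{1+\zeta+K\xi}\in[0,1/K]. \tag{2.10}$$

Let $\mathbb E'$ denote expectation given $r_1,\dots,r_{k-1}$. Then $\mathbb E'\xi=1$ and $\mathbb E'\zeta=K$, and (2.4) bounds $\mathbb E'\xi^2$ and $\mathbb E'\zeta^2$ by constants. By the Cauchy–Schwarz inequality,
$$\mathbb E'Z_k\ge\frac{(\mathbb E'\xi)^2}{\mathbb E'[\xi(1+\zeta+K\xi)]}\ge\eta$$
for a constant $\eta>0$. Azuma's inequality and the Borel–Cantelli lemma give $\sum_{k>k_0}Z_k\ge\eta(p-k_0)/2$ almost surely for large $n$. Therefore
$$\liminf_n\lambda_{\min}(W_p)/n\ge\liminf_n\theta_p/n\ge\eta(c-1)/4.$$
The nonzero eigenvalues of $S_n$ are those of $\frac1nJX_n^\top\Sigma X_nJ$. This matrix annihilates $\mathbf 1_n$ and dominates $\frac an\lambda_{\min}(W_p)J$, which proves the claim. □

We now recall the deterministic equivalents of [7]. Write $B_{j,k}$ for the partial exponential Bell polynomial evaluated at $(v'(t),\dots,v^{(j-k+1)}(t))$; smoothness of $v$ is checked in the next proof. We only need $B_{j,j}=(v')^j$ and Faà di Bruno's formula
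$$(\phi\circ v)^{(j)}=\sum_{k=1}^j\phi^{(k)}(v)B_{j,k}.$$
Put $q_l=\frac1p\operatorname{tr}\Sigma^l$ and $d_{k,l}=\frac1p\operatorname{tr}[\Sigma^{k+l}T^{k+1}]$. For $j\ge1$ define
$$D_{0,l}=d_{0,l},\qquad D_{j,l}=\sum_{k=1}^j\frac{(-1)^{j+k}k!}{j!}\,d_{k,l}B_{j,k}, \tag{2.11}$$
$$s_{0,l}=q_l,\qquad s_{j,l}(0)=-D_{j,l}(0),\qquad s_{j,l}(t)=\sum_{i=0}^{j-1}t^{i-j}D_{i,l}(t)\quad(t>0). \tag{2.12}$$
These are [7, (2.13) and (2.32)]. The sample counterpart of $v$ is
$$w(t)=\frac1n\sum_{i=1}^{n-1}\frac1{\lambda_i+t}.$$

**Theorem 2.3.** *Under (A1) and (A2), the numbers $s_{j,l}(t)$ are bounded uniformly in large $n$ and in $t\in\mathcal T$, for each $j\ge0$ and $l=1,2$. Almost surely, for all such $j$ and $l$,*
$$\sup_{t\in\mathcal T}|s^*_{j,l}(t)-s_{j,l}(t)|\to0\qquad\text{and}\qquad\sup_{0\le t\le t_1}|w^{(j)}(t)-v^{(j)}(t)|\to0.$$

*Proof of Theorem 2.3:* Call a sequence of smooth functions on $[0,t_1]$ *tame* if, for each $j\ge0$, the $j$-th derivatives are uniformly bounded for large $n$. We use the following fact.

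> If a tame sequence $e_n$ tends to zero on a dense set, then $e_n^{(j)}\to0$ uniformly for every $j\ge0$.

For $j=0$ this follows from equicontinuity. Taylor's formula gives $\|e_n'\|_\infty\le2\|e_n\|_\infty/\rho+\rho\|e_n''\|_\infty$ for $0<\rho\le t_1/2$. So $e_n'\to0$ uniformly, and induction does the rest.

Put $\psi(u)=1/u-c_n\phi_1(u)$. Equation (2.5) says that $\psi(v(t))=t$. Since $\tau(I-T)\le1$,
$$1\ge-v^2\psi'(v)=1-\tau\big((I-T)^2\big)\ge1-\|I-T\|\ge\frac1{1+bv}. \tag{2.13}$$
Hence $v$ is smooth and $v'=1/\psi'(v)$. By (2.6) and (2.13), on the range of $v$ each derivative of $\psi$ and $\phi_l$ is bounded, and $|\psi'|$ is bounded away from zero. Repeated differentiation shows that $v$ and $f_l$ are tame.

Fix an outcome for which Theorem 2.2 holds and $F_l(t)-f_l(t)\to0$ for all rational $t>0$ and $l=0,1,2$. Let $\Pi$ be the orthogonal projection onto $\ker S_n$, and let $\mathbf u_i$ be orthonormal eigenvectors for the $\lambda_i$. Then
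$$F_l(t)=\frac1p\operatorname{tr}(\Pi\Sigma^l)+\frac1p\sum_{i=1}^{n-1}\frac t{\lambda_i+t}\,\mathbf u_i^\top\Sigma^l\mathbf u_i. \tag{2.14}$$
This formula extends $F_l$ to $t=0$. Since $\lambda_i\ge\delta$, both $F_l$ and $w$ are tame. Also $c_n(F_0-f_0)=t(w-v)+1/n$, so $w-v\to0$ at rational $t>0$. By the fact above, $F_l-f_l$ and $w-v$ tend to zero uniformly on $[0,t_1]$ together with all their derivatives.

It remains to read off the moments. By (2.14) at $t=0$, and by Leibniz's rule for $F_l(t)/t$ at $t>0$, we have for $j\ge1$
$$s^*_{j,l}(0)=-\frac{(-1)^j}{j!}F_l^{(j)}(0),\qquad s^*_{j,l}(t)=\sum_{i=0}^{j-1}t^{i-j}\frac{(-1)^i}{i!}F_l^{(i)}(t).$$
Since $\phi_l^{(k)}(v)=(-1)^kk!\,d_{k,l}$, Faà di Bruno's formula gives $D_{j,l}=(-1)^jf_l^{(j)}/j!$. Thus (2.12) is the last display with $f_l$ in place of $F_l$. This proves both the boundedness and the convergence. □

### 2.3. Deterministic equivalents of the optimal shrinkage intensities

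Theorem 2.1 of [7] asserts that $M^*$ is positive definite for every $n$. This requires $S_n$ to have at least $m+1$ distinct eigenvalues (cf. [4, Proposition 2.1]), which can fail for discrete data. The passage to the limit needs a lower bound that is uniform in large $n$, and we prove it here.

**Theorem 2.4.** *Under (A1) and (A2), almost surely, the smallest eigenvalues of $M^*$ and $M$ are bounded away from zero uniformly in large $n$ and in $t\in\mathcal T$, and*
$$\sup_{t\in\mathcal T}\big(\|\alpha^*-\alpha\|+|L^*-L|\big)\to0.$$

*Proof of Theorem 2.4:* Keep the outcome fixed in the previous proof, and suppose that the bound for $M^*$ fails. Then, along a subsequence, there are unit vectors $\gamma_n\to\gamma$ and points $t^{(n)}\to t_*$ in $\mathcal T$ with $\gamma_n^\top M^*(t^{(n)})\gamma_n\to0$. By compactness, we may also assume that $\nu_n=\frac1n\sum_i\delta_{1/\lambda_i}$ converges weakly to a measure $\nu$ on $[0,1/\delta]$, and that the spectral distribution of $\Sigma$ converges weakly to a measure $H$ on $[a,b]$. Now
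$$\gamma_n^\top M^*(t^{(n)})\gamma_n=\frac1p\operatorname{tr}\big[P_{\gamma_n}(S_n^\#(t^{(n)}))^2\Sigma^2\big]\ge\frac{a^2}{c_n}\int P_{\gamma_n}\Big(\frac x{1+t^{(n)}x}\Big)^2d\nu_n(x).$$
The integrands converge uniformly, so $P_\gamma(x/(1+t_*x))$ vanishes on the support of $\nu$. As $P_\gamma\ne0$, this support is finite.

Put $w_*(y)=\int x(1+yx)^{-1}d\nu(x)$. For $0<y\le t_1$, Theorem 2.3 and (2.6) give $w_*(y)=\lim w(y)=\lim v(y)>0$. In particular, the largest atom $x_*$ of $\nu$ is positive. Passing to the limit in (2.5) gives, for these $y$,
$$c-1+y\,w_*(y)=c\int\frac{dH(\sigma)}{1+\sigma w_*(y)}. \tag{2.15}$$
On $(-1/x_*,\infty)$ the rational function $w_*$ is finite and positive. Both sides of (2.15) are therefore real analytic there, and they agree on the whole interval. As $y\downarrow-1/x_*$, the left side tends to $-\infty$ while the right side stays positive. This contradiction proves the bound for $M^*$.

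By Theorem 2.3, $M^*-M\to0$ and $\mathbf m^*-\mathbf m\to0$ uniformly on $\mathcal T$, and $\mathbf m$ is bounded. So the eigenvalue bound also holds for $M$, and
$$(M^*)^{-1}-M^{-1}=(M^*)^{-1}(M-M^*)M^{-1}\to0$$
uniformly. The remaining claims follow from (2.3). □

### 2.4. Consistency of the bona fide shrinkage intensities

Put $h_{k+1}=v^{-k-1}-c_nd_{k,1}$ for $k\ge0$, so that $\psi^{(k)}(v)=(-1)^kk!\,h_{k+1}$. The identity $\psi(v(t))=t$ and its derivatives read
$$h_1=t,\qquad h_2v'=-1,\qquad\sum_{k=1}^j(-1)^kk!\,h_{k+1}B_{j,k}=0\quad(j\ge2). \tag{2.16}$$
These are the recursions for $v^{(j)}$ stated in Theorems 2.3 and 2.6 of [7]. The definition of $h_{k+1}$ and the identity $v\Sigma T=I-T$ give
$$d_{k,1}=\frac{v^{-k-1}-h_{k+1}}{c_n},\qquad d_{k,2}=\frac{d_{k-1,2}-d_{k,1}}v\quad(k\ge0),\qquad d_{-1,2}=q_1. \tag{2.17}$$

Solve (2.16) successively for $h_2,h_3,\dots$, and substitute into (2.17), (2.11) and (2.12). This expresses $s_{j,l}$ as a polynomial, not depending on $n$, in
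$$q_1,\quad q_2,\quad 1/c_n,\quad 1/v,\quad 1/v',\quad v',\dots,v^{(j)}, \tag{2.18}$$
and, in the ridge case, in $t$ and $1/t$. The estimator $\hat s_{j,l}$ of [7] is the result of the same computation started from
$$\hat q_1=\tfrac1p\operatorname{tr}S_n,\qquad \hat q_2=\tfrac1p\operatorname{tr}S_n^2-c_n\hat q_1^2,\qquad \hat v^{(j)}(0)=(-1)^jj!\,\tau\big((S_n^+)^{j+1}\big),$$
$$\hat v^{(j)}(t)=(-1)^jj!\Big[\tau\big((S_n+tI)^{-j-1}\big)-(c_n-1)t^{-j-1}\Big]\quad(t>0).$$

These formulas correct three misprints in [7]. The last term of $d_{k,1}(t)$ in Theorem 2.6 there should be $h_{k+1}(t)/c_n$, as in [7, (2.47)]. The summation indices in [7, (2.32) and (2.46)] must be distinguished from the power of $\Sigma$. The recursions must run to order $2m$.

**Theorem 2.5.** *Under (A1) and (A2), almost surely, $\hat s_{j,l}-s_{j,l}\to0$ uniformly on $\mathcal T$ for all $j\ge0$ and $l=1,2$. Moreover, the smallest eigenvalue of $\hat M$ is bounded away from zero uniformly in large $n$ and in $t\in\mathcal T$, and*
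$$\sup_{t\in\mathcal T}\big(\|\hat\alpha-\alpha\|+|\hat L-L|\big)\to0.$$

*Proof of Theorem 2.5:* We first treat $\hat q_1$ and $\hat q_2$, in the notation of the proof of Theorem 2.1. By (2.4), $\|z_i\|^2\approx\tau(\Sigma)$ uniformly in $0\le i\le n$. For $i=0$, the matrix of the quadratic form is $n^{-2}\mathbf 1_n\mathbf 1_n^\top\otimes\Sigma$. In particular, $\tau(\tilde S)\approx\tau(\Sigma)$. Next, with indices running from $1$ to $n$,
$$\tau(\tilde S^2)=\frac1n\sum_i\|z_i\|^4+\frac1n\sum_i\sum_{k\ne i}(z_i^\top z_k)^2.$$
The square root of the first term differs from $\tau(\Sigma)$ by at most
$$\Big(\frac1n\sum_i\big|\|z_i\|^2-\tau(\Sigma)\big|^\kappa\Big)^{1/\kappa}\approx0.$$
Given $z_i$, the inner sum of the second term is a quadratic form in $(x_k)_{k\ne i}$. Its matrix is block diagonal, with trace $(1-1/n)z_i^\top\Sigma z_i$ and Frobenius norm at most $n^{-1/2}z_i^\top\Sigma z_i$. Since $z_i^\top\Sigma z_i\approx\tau(\Sigma^2)$, inequality (2.4) shows that the inner sum is $\approx\tau(\Sigma^2)$, uniformly in $i$. Hence, almost surely,
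$$\tau(\tilde S^2)-\tau(\Sigma)^2-\tau(\Sigma^2)\to0.$$
Replacing $\tilde S$ by $S_n$ changes the trace and the Frobenius norm by at most $\|z_0\|^2=O(1)$. It therefore changes $\tau(\tilde S)$ and $\tau(\tilde S^2)^{1/2}$ by $o(1)$. Thus $\hat q_l-q_l\to0$ almost surely for $l=1,2$.

When $S_n$ has rank $n-1$, we have $\hat v^{(j)}(0)=w^{(j)}(0)$ and
$$\hat v^{(j)}(t)=w^{(j)}(t)+\frac{(-1)^jj!}{n\,t^{j+1}}\qquad(t>0).$$
By Theorems 2.2 and 2.3, $\hat v^{(j)}-v^{(j)}\to0$ uniformly on $\mathcal T$. The function $v$ is bounded away from zero by (2.6), and $|v'|\ge v^2$ by (2.13). So all arguments in (2.18) are bounded and are estimated with errors tending uniformly to zero.

A polynomial is uniformly continuous on bounded sets, and hence $\hat s_{j,l}-s_{j,l}\to0$ uniformly. The last paragraph of the proof of Theorem 2.4 now applies to the pair $\hat M,M$. □

## 3. Consequences for the practical implementation

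First, the estimator can be computed without Bell polynomials. Suppose that $S_n$ has rank $n-1\ge1$, and put $V(x)=\sum_{j\ge0}\hat v^{(j)}(t)(-x)^j/j!$. Then, as power series,
$$\sum_{j\ge0}\hat D_{j,1}x^j=\frac1{c_n}\Big(\frac1{V(x)}-t+x\Big),\qquad \sum_{j\ge0}\hat D_{j,2}x^j=\frac{\hat q_1-\sum_{j\ge0}\hat D_{j,1}x^j}{V(x)}. \tag{3.1}$$
To see this, let $\hat\psi$ be the local inverse of $y\mapsto V(t-y)$ near $y=t$. The hatted versions of (2.16) and (2.17) say that $(-1)^kk!\,\hat d_{k,l}$ is the $k$-th derivative at $V(0)$ of $\hat\phi_l$, where
$$\hat\phi_1(u)=\frac{1/u-\hat\psi(u)}{c_n},\qquad\hat\phi_2(u)=\frac{\hat q_1-\hat\phi_1(u)}u.$$
Faà di Bruno's formula gives $\sum_j\hat D_{j,l}x^j=\hat\phi_l(V(x))$, which is (3.1). Thus two divisions of power series, followed by (2.12), produce the estimator.

Second, uniform convergence justifies the data-driven choice of $t$ on $\mathcal T$. By Theorems 2.3–2.5, the loss (2.2) at $\hat\alpha(t)$ equals $L^*(t)+o(1)$, and $\hat L(t)=L^*(t)+o(1)$, almost surely and uniformly on $\mathcal T$. If $\hat t$ minimizes $\hat L$ over $\mathcal T$, then the loss at $(\hat\alpha(\hat t),\hat t)$ exceeds the minimum of (2.2) over $\mathbb R^{m+1}\times\mathcal T$ by $o(1)$ almost surely.

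## 4. Summary

For a fixed degree, under (A1), (A2) and $p/n\to c\in(1,\infty)$, the asymptotic theorems of [7] follow from one resolvent identity at positive real arguments. That identity determines the weighted traces, starts the barrier argument for the spectral gap, and yields the equation that rules out degenerate Hankel matrices. Higher powers and the Moore–Penrose inverse are then reached by calculus. The only probability inequalities used beyond the elementary ones are the moment bound for quadratic forms and Azuma's inequality.
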